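# The Approximation Ratio of Myopic Bayesian Active Learning for Non-Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian linear regression, the risk of myopic active learning is at most $h+1.582$ times the optimum, where $h$ is the maximum initial leverage score (Mussmann, 2026). We ask which other priors and noise distributions admit such a guarantee, and what replaces its slope and intercept. The answer is Fisher information. For every unit-variance coefficient law $p$ and noise law $q$, the worst-case ratio between the myopic risk and the optimal *adaptive* risk lies between $\max\{I(p),\,1+hI(q)\}$ and $I(p)+I(q)(1+\sqrt{1+h})^2$. A dimension-free guarantee therefore exists exactly when both Fisher informations are finite. The upper bound extends to dependent coefficients, and it holds even though approximate submodularity fails for every non-Gaussian $p$.

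## 1 Introduction

Bayesian active learning is usually myopic: the learner requests the label with the best expected immediate effect and ignores the rest of its budget (MacKay, 1992; Huang et al., 2026). Mussmann (2026) bounded the cost of this shortcut for linear regression with a Gaussian prior and Gaussian noise. The myopic risk is at most $h_{\max}+1.582$ times the optimum, where $h_{\max}$ is the *maximum initial leverage score* (MILS), and linear growth in $h_{\max}$ is necessary.

In the Gaussian model the posterior covariance does not depend on the labels, so the problem is one of choosing a set. With a Laplace prior or Student-$t$ noise, the myopic learner reacts to its observations, and its competitor is an entire decision tree. The MILS still makes sense, because it involves only second moments. For which distributions does it still control the myopic risk? We know of no earlier risk ratio for this model outside the Gaussian case.

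Our contributions are:

- **A guarantee against adaptive policies.** For every prior and noise law with finite variance and finite Fisher information, we bound the ratio independently of the dimension, pool, test distribution and budget.
- **Matching hard instances for every distribution.** For any coefficient law $p$ and noise law $q$, we show that both $I(p)$ and $1+hI(q)$ are unavoidable. This determines when the ratio is finite, its exact asymptotic slope in $h$, and its value within a factor of 7 for all $h\ge1$.
- **A sharp rate for a prior with infinite information.** With a uniform prior on a $d$-dimensional cube and any fixed MILS, the ratio is $\Theta(d)$.

Section 2 defines the problem and Section 3 gives background. Sections 4 and 5 contain the upper and lower bounds, and Section 6 evaluates them for common distributions.

## 2 Problem Statement

**Problem Statement 1.** We are given vectors $v_1,\dots,v_n\in\mathbb R^d$, a centered prior $\mu$ with positive definite covariance $\Lambda^{-1}$, a noise law $q$ with mean 0 and variance 1, a positive definite matrix $W$, and a budget $1\le k\le n$. The labels are
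$$y_i=v_i^\top\theta+\epsilon_i,\qquad \theta\sim\mu,\quad \epsilon_i\sim q,$$
with $\theta,\epsilon_1,\dots,\epsilon_n$ independent. A policy $\pi$ selects distinct indices $i_1,\dots,i_k$, each as a measurable function of the labels seen so far. Let $S_t=\{i_1,\dots,i_t\}$ and let $\mathcal F_t$ be the history after $t$ labels. The goal is to minimize
$$f(\pi)=\mathbb E\,\big\|\theta-\mathbb E[\theta\mid\mathcal F_k]\big\|_W^2,\qquad\text{where }\|u\|_W^2=u^\top Wu.$$

Taking $W=I_d$ gives the estimation risk. Taking $W$ to be the second moment of the test inputs gives the prediction risk. We write $f^\star=\inf_\pi f(\pi)$, which randomized policies cannot improve. The MILS is
$$h_{\max}=\max_i\, v_i^\top\Lambda^{-1}v_i.$$

For a law $p$ on $\mathbb R$ with mean 0 and variance 1, let $\rho(p,q,h)$ be the least constant such that $f(\pi_{\rm myopic})\le\rho f^\star$ on all problems with prior $p^{\otimes d}$, noise $q$ and $h_{\max}\le h$. If there is no such constant, $\rho=\infty$.

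### 2.1 Myopic Policy

Let $\hat\theta_t$ and $\Sigma_t$ be the posterior mean and covariance given $\mathcal F_t$.

> **Algorithm 1 (Myopic policy).** For $t=0,\dots,k-1$:
> 1. For each $i\notin S_t$, compute the expected risk reduction $G_t(i)=\mathbb E\big[\|\mathbb E[\theta\mid\mathcal F_t,y_i]-\hat\theta_t\|_W^2\,\big|\,\mathcal F_t\big]$.
> 2. Select $i_{t+1}\in\arg\max_{i\notin S_t}G_t(i)$ and observe its label.

Both our upper and lower bounds hold under every tie-breaking rule.

Given $\theta$ and $\mathcal F_t$, the noise of an unlabeled point still has law $q$. Comparing the posterior mean with the best update that is affine in $y_i$ therefore gives
$$G_t(i)\ \ge\ \frac{\|\Sigma_tv_i\|_W^2}{1+v_i^\top\Sigma_tv_i}\qquad(i\notin S_t).\tag{1}$$

## 3 Background and Related Work

### 3.1 Greedy Design in the Gaussian Model

Bian et al. (2017) and Chamon and Ribeiro (2017) bound the risk *reduction* achieved by greedy selection. The closest work to ours is Mussmann (2026), which bounds the risk itself. It shows that the reciprocal risk has submodularity ratio (Das and Kempe, 2018) at least $1/(1+h_{\max})$. We take from that work both the MILS and the idea of measuring progress by the reciprocal risk.

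### 3.2 Adaptive Selection

Adaptive submodularity (Golovin and Krause, 2011) and the adaptive submodularity ratio (Fujii and Sakaue, 2019) compare myopic and optimal policies when the joint value of several labels is controlled by their individual values. Section 4.1 shows that this condition fails here.

Chen et al. (2015) and Braun et al. (2015) study myopic maximization of information gain. Arias-Castro et al. (2013) limit the benefit of adaptivity for sparse vectors. These works do not bound the risk ratio on a given pool at equal budgets.

### 3.3 Fisher Information

If $\mu$ has a weakly differentiable density, also written $\mu$, its Fisher information is $J(\mu)=\int\nabla\mu\,\nabla\mu^\top/\mu$. Otherwise the information is infinite. In one dimension we write $I(\cdot)$. Our two parameters are
$$\kappa=\inf\{c: J(\mu)\preceq c\Lambda\},\qquad \iota=I(q).$$
Each is at least 1, with equality only for a Gaussian law. If $\mu=p^{\otimes d}$, then $\kappa=I(p)$.

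The lower bounds use three published facts.

- **(F1)** For any law $q$, $I(q)=\sup\,(\mathbb E_q\phi')^2/\mathbb E_q\phi^2$, where the supremum is over compactly supported $C^1$ functions with $\mathbb E_q\phi^2>0$ (Huber, 1981, Section 4.4).
- **(F2)** For independent $X$ and $Y$, $1/I(X+Y)\ge1/I(X)+1/I(Y)$, with $1/\infty=0$ (Stam, 1959; Port and Stone, 1974).
- **(F3)** If $X_1,X_2,\dots$ are i.i.d. with mean 0, variance 1 and finite Fisher information, then $I\big(N^{-1/2}\sum_{j\le N}X_j\big)\to1$ (Johnson and Barron, 2004; Bobkov et al., 2014).

## 4 Upper Bound

Throughout this section $h\ge h_{\max}$. The main step compares the myopic policy with a linear estimator that sees *all* $n$ labels. It requires only second moments.

**Lemma 1.** For any prior, any noise law and any $u_1,\dots,u_n\in\mathbb R^d$,
$$\sqrt{f(\pi_{\rm myopic})}\ \le\ \Big(\mathbb E\Big\|\theta-\sum_iu_iy_i\Big\|_W^2\Big)^{1/2}+\sqrt{\frac{1+h}{k}}\,\sum_i\|u_i\|_W .$$

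This has the form of the oracle inequalities for greedy approximation in Hilbert space (Barron et al., 2008), and the proof follows their strategy of pairing the residual with a comparator. Here the selected set is random, and its members cannot be selected again.

For $x\in[0,1]^n$ with $\sum_ix_i=k$, let $M(x)=\sum_ix_iv_iv_i^\top$. A suitable choice of the $u_i$ gives the following.

**Corollary 1.** For every such $x$ and arbitrary numbers $\kappa,\iota>0$,
$$f(\pi_{\rm myopic})\le\Big(\kappa+\iota\big(1+\sqrt{1+h}\big)^2\Big)\operatorname{tr}\Big(W\big(\kappa\Lambda+\iota M(x)\big)^{-1}\Big).$$

The same trace bounds the risk of an adaptive policy from below. This is the van Trees inequality (Gill and Levit, 1995), whose use with adaptively collected data is well established (e.g., Keskin and Zeevi, 2014). Appendix A.1 proves the version we need.

**Lemma 2.** Suppose $J(\mu)$ and $I(q)$ are finite. For any policy, with $x_i=\Pr(i\in S_k)$,
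$$\mathbb E\,\Sigma_k\succeq\big(J(\mu)+I(q)M(x)\big)^{-1}.$$
This does not require $q$ to have variance 1.

We can now state the guarantee.

**Theorem 1.** For any problem with finite $\kappa$ and $\iota$ as defined in Section 3.3,
$$\frac{f(\pi_{\rm myopic})}{f^\star}\le\kappa+\iota\big(1+\sqrt{1+h}\big)^2\tag{2}$$
and
$$\frac{f(\pi_{\rm myopic})}{f^\star}\le\iota\,(h+2)+4\kappa+4\iota\ln(h+2).\tag{3}$$
If both policies may relabel points with fresh noise, the ratio is at most $\kappa+\iota(1+h)$.

To obtain (2), take any policy $\pi$ and apply Corollary 1 to its inclusion probabilities $x$. By Lemma 2, the trace is at most $f(\pi)$. The other two bounds are proved in Appendix A.2.

The proofs use only that the selected point has gain at least the largest right side of (1). They therefore also cover the simpler rule that maximizes this expression, which needs only the posterior covariance.

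### 4.1 Failure of Approximate Submodularity

The Gaussian analysis rests on approximate submodularity and on the equivalence of adaptive and offline selection. Neither survives in our setting. Write $f(S)$ for the risk of labeling a fixed set $S$, and let $F=1/f$.

**Proposition 1.** For every non-Gaussian $p$, every $q$ and all $h,\varepsilon>0$, there is a problem with prior $p^{\otimes d}$ and $h_{\max}=h$, and a set $S$, such that
$$\sum_{i\in S}\big(F(\{i\})-F(\emptyset)\big)<\varepsilon\,\big(F(S)-F(\emptyset)\big).$$

The proof is in Appendix B.2. Thus the worst-case submodularity ratio drops to zero as soon as $p$ is not Gaussian, while the bounds in Theorem 1 vary continuously with $I(p)$.

**Proposition 2.** For all $\kappa>1$ and $h,\varepsilon>0$, there is a problem with Gaussian noise, $J(\mu)\preceq\kappa\Lambda$ and $h_{\max}=h$ in which every fixed set of size $k$ has risk at least $(\kappa-\varepsilon)f^\star$.

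The proof is in Appendix A.3.

### 4.2 Proofs of Lemma 1 and Corollary 1

Replacing $\theta$ by $W^{1/2}\theta$ and $v_i$ by $W^{-1/2}v_i$ preserves the labels, the risk and the MILS. We may therefore assume $W=I_d$.

*Proof of Lemma 1.* Along the myopic trajectory, let
$$e_t=\theta-\hat\theta_t,\qquad R_t=\mathbb E\|e_t\|^2,\qquad G_t=G_t(i_{t+1}),\qquad \Delta_t=\mathbb EG_t=R_t-R_{t+1}.$$
We may assume $R_k>0$. The increments of the reciprocal risk satisfy
$$\sum_{t<k}\frac{\Delta_t}{R_t^2}\le\sum_{t<k}\Big(\frac1{R_{t+1}}-\frac1{R_t}\Big)\le\frac1{R_k}.$$
Hence there is a deterministic $t<k$ with
$$k\Delta_t/R_t^2\le1/R_k.\tag{4}$$

Set $B=I_d-\sum_iu_iv_i^\top$ and $Z_t=\sum_{i\in S_t}u_i\epsilon_i$. Substituting $v_i^\top\theta=y_i-\epsilon_i$ for the labeled points only, we get
$$\theta=B\theta-Z_t+\sum_{i\in S_t}u_iy_i+\sum_{i\notin S_t}u_iv_i^\top\theta .$$
Take the inner product with $e_t$ and condition on $\mathcal F_t$. The sum of the $u_iy_i$ is $\mathcal F_t$-measurable, so it contributes nothing:
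$$\operatorname{tr}\Sigma_t=\mathbb E\big[\langle e_t,B\theta-Z_t\rangle\mid\mathcal F_t\big]+\sum_{i\notin S_t}u_i^\top\Sigma_tv_i.\tag{5}$$

Consider the first term. Given $\theta$ and $\mathcal F_s$, the increment $Z_{s+1}-Z_s$ has mean zero and second moment $\|u_{i_{s+1}}\|^2$. Therefore
$$\mathbb E\|B\theta-Z_t\|^2=\mathbb E\|B\theta\|^2+\sum_i\Pr(i\in S_t)\|u_i\|^2\le\mathbb E\|B\theta\|^2+\sum_i\|u_i\|^2=:\alpha^2 .$$
Note that $\alpha^2=\mathbb E\|\theta-\sum_iu_iy_i\|^2$.

For the second term, (1) gives
$$u_i^\top\Sigma_tv_i\le\|u_i\|\sqrt{G_t\,(1+v_i^\top\Sigma_tv_i)}\qquad(i\notin S_t).\tag{6}$$
The posterior leverage $v_i^\top\Sigma_tv_i$ may exceed $h$. Its expectation does not, because $\mathbb E\Sigma_t\preceq\Lambda^{-1}$ by the law of total variance. Taking expectations in (5) and applying Cauchy–Schwarz to each term gives
$$R_t\le\alpha\sqrt{R_t}+\sqrt{(1+h)\Delta_t}\,\sum_i\|u_i\|.$$
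Divide by $R_t$, apply $R_t\ge R_k$ and (4), and multiply by $\sqrt{R_k}$. ∎

*Proof of Corollary 1.* Let $A=\kappa\Lambda+\iota M(x)$ and $u_i=\iota x_iA^{-1}v_i$, so that $B=\kappa A^{-1}\Lambda$. Define
$$r=\operatorname{tr}A^{-1},\qquad a=\kappa\operatorname{tr}(A^{-1}\Lambda A^{-1}),\qquad \omega_i=\iota x_i\|A^{-1}v_i\|^2,\qquad b=\sum_i\omega_i.$$
Expanding $r=\operatorname{tr}(A^{-1}AA^{-1})$ and using the definitions,
$$a+b=r,\qquad \mathbb E\|B\theta\|^2=\kappa a,\qquad\|u_i\|^2=\iota x_i\omega_i.\tag{7}$$
Thus $\sum_i\|u_i\|^2\le\iota b$, and $\sum_i\|u_i\|\le\sqrt{\iota kb}$ by Cauchy–Schwarz. Lemma 1 yields
$$\sqrt{f(\pi_{\rm myopic})}\le\sqrt{\kappa a+\iota b}+\sqrt{\iota(1+h)b}\le\sqrt\kappa\,\sqrt a+\sqrt\iota\,\big(1+\sqrt{1+h}\big)\sqrt b.$$
One more application of Cauchy–Schwarz, with $a+b=r$, finishes the proof. ∎

## 5 Lower Bound

Fisher information entered Theorem 1 only through the van Trees inequality, which is often loose. Nevertheless, both informations are necessary for every pair of distributions.

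**Theorem 2.** For all laws $p,q$ with mean 0 and variance 1, and all $h>0$,
$$\rho(p,q,h)\ge\max\{I(p),\ 1+hI(q)\}.$$
This includes the cases in which either information is infinite.

The proof is in Appendix B and uses two constructions. As in the hard instances of Madan et al. (2019) and Mussmann (2026), the useful points look poor one at a time.

*The prior.* The test distribution concentrates on the target $\sum_i\xi_i-\sum_j\xi_j'$, where the $\xi_i$ and $\xi_j'$ are coordinates of $\theta$. The useful points measure the sums $\xi_i+\xi'_j$. By exchangeability, no single one of their labels moves the posterior mean of the target, so the myopic policy ignores them. Together they determine $\xi$ and $\xi'$ up to one unknown shift. Estimating that shift is a location problem, and solving it divides the risk by $I(p)$.

*The noise.* Every point measures $\pm\alpha\tau$ plus a nuisance of variance nearly $h$, where $\tau$ is the target. The myopic policy takes points with independent nuisances, and pays a variance of about $h+1/I(q)$ or more per label. A planner takes points that share one nuisance, cancels it, and pays $1/I(q)$.

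Combining the two theorems gives the characterization.

**Corollary 2.** Let $p,q$ have mean 0 and variance 1, and let $h>0$.

1. $\rho(p,q,h)$ is finite if and only if $I(p)$ and $I(q)$ are finite.
2. If $h\ge1$, or if $q$ is Gaussian, then $\rho(p,q,h)$ is within a factor of 7 of $\max\{I(p),1+hI(q)\}$.
3. For fixed $p,q$ of finite information, $\rho(p,q,h)=I(q)\,h+O(\log h)$ as $h\to\infty$.
4. For fixed $h$ and $q$ of finite information, $\rho(p,q,h)=I(p)+O(1)$, uniformly in $p$.

Item 2 uses $(1+\sqrt{1+h})^2\le6h$ for $h\ge1$, and $(1+\sqrt{1+h})^2\le4(1+h)$ for all $h$.

## 6 Illustrative Examples

Take unit-norm inputs and unit-variance coefficients, so that $h=1$. The table lists the intervals for $\rho$ given by (2) and Theorem 2, rounded outward.

| Law (variance 1) | Fisher information | As prior, with Gaussian noise | As noise, with Gaussian prior |
|---|---|---|---|
| Logistic | $\pi^2/9$ | $[2,\ 6.93]$ | $[2.09,\ 7.40]$ |
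| Student-$t_5$ | $5/4$ | $[2,\ 7.08]$ | $[2.25,\ 8.29]$ |
| Laplace | $2$ | $[2,\ 7.83]$ | $[3,\ 12.66]$ |
| Uniform, exponential, or any law with an atom | $\infty$ | $\infty$ | $\infty$ |

Under the Laplace prior of the Bayesian lasso with Gaussian noise, planning improves on the myopic risk by less than a factor of 8 in every dimension. Under a spike-and-slab prior there is no dimension-free bound. Nor is there one under the uniform prior, although it is bounded and log-concave. For that prior we can determine the rate. Let $\rho_d$ denote $\rho$ restricted to problems of dimension $d$.

**Proposition 3.** Let $p$ be uniform on $[-\sqrt3,\sqrt3]$, and suppose $I(q)<\infty$. For all $d\ge3$ and $h>0$,
$$\frac d{12}\le\rho_d(p,q,h)\le18d+3I(q)\big(1+\sqrt{1+h}\big)^2 .$$

The proof is in Appendix C.

## 7 Discussion

The MILS controls myopic active learning well beyond the Gaussian model, including in models where adaptivity helps and approximate submodularity fails. The Fisher information of the noise is the slope of the worst-case ratio, and that of the prior enters additively. In the Gaussian case itself, the bound of Mussmann (2026) has better lower-order terms than ours.

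Some gaps remain. Our bounds are not within an absolute constant of each other when $h$ is small and $I(q)$ is large. We do not know whether the logarithm in (3) is needed when relabeling is forbidden. Finally, our hard instances use ill-conditioned test distributions, and better guarantees may hold when $W$ is comparable to $\Lambda$.

## References

- E. Arias-Castro, E. Candès, M. Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory* 59.
- A. Barron, A. Cohen, W. Dahmen, R. DeVore (2008). Approximation and learning by greedy algorithms. *Ann. Statist.* 36.
- A. Bian, J. Buhmann, A. Krause, S. Tschiatschek (2017). Guarantees for greedy maximization of non-submodular functions with applications. *ICML*.
- S. Bobkov, G. Chistyakov, F. Götze (2014). Fisher information and the central limit theorem. *Probab. Theory Relat. Fields* 159.
- G. Braun, S. Pokutta, Y. Xie (2015). Info-Greedy sequential adaptive compressed sensing. *IEEE J. Sel. Top. Signal Process.* 9.
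- L. Chamon, A. Ribeiro (2017). Approximate supermodularity bounds for experimental design. *NeurIPS*.
- Y. Chen, S. H. Hassani, A. Karbasi, A. Krause (2015). Sequential information maximization: When is greedy near-optimal? *COLT*.
- A. Das, D. Kempe (2018). Approximate submodularity and its applications. *JMLR* 19.
- K. Fujii, S. Sakaue (2019). Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. *ICML*.
- R. Gill, B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- D. Golovin, A. Krause (2011). Adaptive submodularity. *JAIR* 42.
- Z. Huang, F. Bickford Smith, T. Rainforth (2026). Loss-driven Bayesian active learning. arXiv:2604.11995.
- P. Huber (1981). *Robust Statistics*. Wiley.
- O. Johnson, A. Barron (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Relat. Fields* 129.
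- N. B. Keskin, A. Zeevi (2014). Dynamic pricing with an unknown demand model. *Oper. Res.* 62.
- D. MacKay (1992). Information-based objective functions for active data selection. *Neural Comput.* 4.
- V. Madan, M. Singh, U. Tantipongpipat, W. Xie (2019). Combinatorial algorithms for optimal design. *COLT*.
- S. Mussmann (2026). The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.
- S. Port, C. Stone (1974). Fisher information and the Pitman estimator of a location parameter. *Ann. Statist.* 2.
- A. Stam (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2.

## A Upper Bound Details

### A.1 Proof of Lemma 2

Let $z=(z_1,\dots,z_k)$ be the observed labels in order, so that $i_t$ is a function of $z_1,\dots,z_{t-1}$. The joint density of $\theta$ and $z$ is
$$P(\theta,z)=\mu(\theta)\prod_{t\le k}q(z_t-v_{i_t}^\top\theta).$$
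For fixed $z$, it is locally absolutely continuous on almost every axis-parallel line. The derivative of a density vanishes almost everywhere on its zero set. Hence $\nabla_\theta P=-PU$ almost everywhere, where
$$U=-\frac{\nabla\mu}{\mu}(\theta)+\sum_{t\le k}\frac{q'}{q}(\epsilon_{i_t})\,v_{i_t}.$$
Given $\theta$ and $\mathcal F_{t-1}$, the variable $(q'/q)(\epsilon_{i_t})$ has mean 0 and variance $I(q)$. The cross terms therefore vanish, and
$$A:=\mathbb E\,UU^\top=J(\mu)+I(q)M(x).$$

Let $e=\theta-\hat\theta_k(z)$. The functions $P$, $eP$ and $e\,\nabla_\theta P^\top$ are integrable, the last by Cauchy–Schwarz. Integrating by parts along almost every axis-parallel line gives $\mathbb E\,eU^\top=I_d$. In particular $A$ is invertible, and
$$0\preceq\mathbb E\,(e-A^{-1}U)(e-A^{-1}U)^\top=\mathbb E\Sigma_k-A^{-1}.\qquad∎$$

### A.2 Remaining Parts of Theorem 1

Take $W=I_d$ and use the notation of Section 4.2, with $x$ the inclusion probabilities of an arbitrary policy $\pi$. Lemma 2 gives $r\le f(\pi)$, so it suffices to bound $R_k/r$.

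*Proof of (3).* Let $\delta=r/(1+h)$ and $r'=r+\delta$, and define
$$b_t=\delta+\sum_{i\in S_t}\omega_i,\qquad c_t=\sum_{i\notin S_t}\omega_i.$$
Then $a+b_t+c_t=r'$. The number $b_{t+1}$ is $\mathcal F_t$-measurable, and $\|u_{i_{t+1}}\|^2\le\iota(b_{t+1}-b_t)$ by (7). Hence
$$\mathbb E\frac{\|Z_{t+1}\|^2}{b_{t+1}}=\mathbb E\frac{\|Z_t\|^2+\|u_{i_{t+1}}\|^2}{b_{t+1}}\le\mathbb E\frac{\|Z_t\|^2}{b_t}+\iota\,\mathbb E\ln\frac{b_{t+1}}{b_t}.$$
Summing gives $\mathbb E[\|Z_t\|^2/b_t]\le\iota\ln(r'/\delta)=\iota\ln(h+2)$. Now put
$$\zeta_t=\mathbb E\Big[\frac{\|B\theta\|^2}a+\frac{\|Z_t\|^2}{b_t}\,\Big|\,\mathcal F_t\Big],\qquad L_t=\sum_ix_i(1+v_i^\top\Sigma_tv_i).$$
These satisfy $\mathbb E\zeta_t\le K:=\kappa+\iota\ln(h+2)$ and $\mathbb EL_t\le k(1+h)$.

By (5), (6) and (7),
$$\operatorname{tr}\Sigma_t\le\sqrt{\operatorname{tr}\Sigma_t\cdot\mathbb E[\|B\theta\|^2\mid\mathcal F_t]}+\sqrt{\operatorname{tr}\Sigma_t\cdot\mathbb E[\|Z_t\|^2\mid\mathcal F_t]}+\sqrt{c_t\,\iota G_tL_t}.$$
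Cauchy–Schwarz with weights $a,b_t,c_t$ gives $(\operatorname{tr}\Sigma_t)^2\le r'(\zeta_t\operatorname{tr}\Sigma_t+\iota G_tL_t)$. Solving this quadratic inequality gives $\operatorname{tr}\Sigma_t\le r'\zeta_t+\sqrt{r'\iota G_tL_t}$. Taking expectations,
$$R_t\le r'K+\sqrt{r'\iota(1+h)\,k\Delta_t}.$$
At the time $t$ from (4), division by $R_t$ yields
$$1\le\frac{r'K}{R_k}+\sqrt{\frac{r'\iota(1+h)}{R_k}}\le\frac{r'K}{R_k}+\frac12+\frac{r'\iota(1+h)}{2R_k}.$$
Thus $R_k\le r'\big(2K+\iota(1+h)\big)\le r\big(4K+\iota(h+2)\big)$. ∎

*Relabeling.* Lemma 2 holds, with the same proof, when $x_i$ is the expected number of labels of point $i$. Inequality (6) now holds for every $i$. We may therefore use the decomposition $\theta=B\theta+\sum_iu_iv_i^\top\theta$ in Lemma 1, which replaces $\alpha^2$ by $\mathbb E\|B\theta\|^2=\kappa a$. The bound $\sum_i\|u_i\|\le\sqrt{\iota kb}$ does not need $x_i\le1$. Hence
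$$\sqrt{R_k}\le\sqrt{\kappa a}+\sqrt{\iota(1+h)b}\le\sqrt{\big(\kappa+\iota(1+h)\big)\,r}.\qquad∎$$

### A.3 Proof of Proposition 2

Here and below, we describe a point $v$ by the linear form $v^\top\theta$ that it measures.

*The prior.* Fix an integer $Q$ and let $L=Q^2$. Choose smooth functions $\phi_1,\dots,\phi_L$ with disjoint compact supports such that $\mathbb E\phi_l=0$ and $\mathbb E\phi_l^2=1/L$ under $\mathcal N(0,1)$. Let $X=(s_j,z_{jl})_{j\le N,\,l\le L}$ and $\xi$ consist of independent standard Gaussians. Set $\theta=(\tau,X)$, where
$$\tau=\sqrt{1-1/\kappa}\;g(X)+\frac{\xi}{\sqrt\kappa},\qquad g(X)=\frac1{\sqrt N}\sum_{j,l}\phi_l(s_j)z_{jl}.$$
We have $\mathbb Eg=0$, $\mathbb Eg^2=1$ and $\mathbb E[Xg]=\mathbb E\nabla g=0$, so $\Lambda=I_d$. The gradient of $-\ln\mu$ is $(\sqrt\kappa\,\xi,\ X-\sqrt{\kappa-1}\,\xi\nabla g)$. Thus
$$J(\mu)=\operatorname{diag}\big(\kappa,\ I_{d-1}+(\kappa-1)\,\mathbb E\nabla g\nabla g^\top\big).$$
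The parts of $\nabla g$ belonging to different $j$ are independent and centered. The matrix $\mathbb E\nabla g\nabla g^\top$ is therefore block diagonal with norm $O(1/N)$. Fix $N$ large enough that $J(\mu)\preceq\kappa I_d$.

*The pool.* For $m\ge Q/h$, include $m$ copies of each $\sqrt h\,s_j$ and $m$ copies of each $\sqrt{Q/m}\,z_{jl}$. Let $k=2mN$. Let $W$ be diagonal, with weight 1 on $\tau$ and $\eta$ elsewhere.

*Fixed sets.* Suppose a set contains $n_{jl}$ of the copies for $z_{jl}$. Even if every $s_j$ is also revealed exactly, the expected variance of $\tau$ falls by at most
$$\frac1{NL}\sum_{j,l}\frac{n_{jl}Q/m}{1+n_{jl}Q/m}\le\frac{kQ}{mNL}=\frac2Q.$$
The risk of the set is therefore at least $1-2/Q$.

*An adaptive policy.* Let $\hat s_j$ and $\hat z_{jl}$ be the unbiased estimates obtained by averaging the corresponding $m$ labels. First obtain all the $\hat s_j$. For each $j$, at most one $\phi_l(\hat s_j)$ is nonzero. The remaining $mN$ labels therefore suffice to compute $\hat g=N^{-1/2}\sum_{j,l}\phi_l(\hat s_j)\hat z_{jl}$.

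As $m\to\infty$, $\hat s_j\to s_j$ in $L^2$, while each $\hat z_{jl}$ has an independent error of variance $1/Q$. So $\mathbb E(g-\hat g)^2\to1/Q$, and
$$f^\star\le1/\kappa+1/Q+o(1)+\eta d.$$
Let $m\to\infty$ and $\eta\to0$, and then let $Q\to\infty$. ∎

## B Lower Bound Details

### B.1 A Location Estimator

The following is a version of a classical efficiency result (see Port and Stone, 1974). We prove it using a standard one-step estimator. A bar denotes the average of the coordinates.

**Lemma 3.** Let $q$ have mean 0 and variance 1, and let $s>1/I(q)$. For all large $m$ there is a bounded continuous $g_m:\mathbb R^m\to\mathbb R$ such that $T_m(z)=\bar z+g_m(z-\bar z\mathbf 1)$ satisfies $\mathbb E\,T_m(\epsilon)^2\le s/m$ for $\epsilon\sim q^{\otimes m}$.

*Proof.* By (F1), there is a compactly supported $C^1$ function $\phi$ with $\mathbb E\phi'=1$ and $\mathbb E\phi^2<s$. Let $\psi=\phi-\mathbb E\phi$ and $g_m(z)=\frac1m\sum_i\psi(z_i)$. Then
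$$T_m(\epsilon)=\frac1m\sum_i\psi(\epsilon_i)+\bar\epsilon D_m,\qquad D_m=1-\int_0^1\frac1m\sum_i\psi'(\epsilon_i-\lambda\bar\epsilon)\,d\lambda.$$
The $D_m$ are uniformly bounded. They tend to 0 in probability, by the law of large numbers and the uniform continuity of $\psi'$. The variables $m\bar\epsilon^2$ have mean 1 and converge in law to $\chi_1^2$, so they are uniformly integrable. Hence $m\,\mathbb E[\bar\epsilon^2D_m^2]\to0$, and $m\,\mathbb ET_m^2\to\mathbb E\psi^2<s$. ∎

### B.2 The Bound $\rho\ge I(p)$ and Proposition 1

Fix $s>1/I(p)$, and take $N$ and $T_N$ from Lemma 3 applied to $p$. Let $k=mN^2$. The vector $\theta$ has i.i.d. coordinates
$$\xi_1,\dots,\xi_N,\qquad\xi_1',\dots,\xi_N',\qquad\chi_1,\dots,\chi_k.$$
The pool consists of:

- a set $S$ containing $m$ copies of $\sqrt{h/2}\,(\xi_i+\xi_j')$ for each pair $(i,j)$;
- one *decoy* $\sqrt h\,\chi_l$ for each $l\le k$.

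Every point has leverage $h$. Define the unit-variance target $\tau=w^\top\theta=\sqrt{N/2}\,(\bar\xi-\bar\xi')$. Let $W=ww^\top+\eta\Pi+\eta^2I_d$, where $\Pi$ projects onto the $\chi$ coordinates and $0<\eta<h/(2+2h)$.

*The myopic policy.* Suppose only decoys have been labeled so far. Let $y$ be the label of a point of $S$ belonging to the pair $(i,j)$. It changes the posterior means of $\xi_i$ and $\xi_j'$ only. By exchangeability, $\mathbb E[\xi_i\mid y]=\mathbb E[\xi_j'\mid y]$, so the posterior mean of $\tau$ remains 0. The gain of this point is thus at most $2\eta^2$.

By (1), an unused decoy has gain at least $\eta h/(1+h)>2\eta^2$. By induction the policy labels only decoys, and $f(\pi_{\rm myopic})\ge\operatorname{Var}\tau=1$.

*The set $S$.* Let $Y_{ij}=\xi_i+\xi'_j$. Subtracting the overall mean of $Y$ from its row means gives $\xi-\bar\xi\mathbf 1$, and doing the same for its column means gives $\xi'-\bar\xi'\mathbf 1$. So there is a bounded continuous function $H$ on $\mathbb R^{N\times N}$ with
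$$H(Y)=-\sqrt{N/2}\,\big(g_N(\xi-\bar\xi\mathbf 1)-g_N(\xi'-\bar\xi'\mathbf 1)\big).$$
The error $\tau-H(Y)=\sqrt{N/2}\,\big(T_N(\xi)-T_N(\xi')\big)$ has second moment $N\operatorname{Var}T_N\le s$.

Averaging the labels of $S$ and rescaling gives an estimate $\hat Y$ that tends to $Y$ in probability as $m\to\infty$. By bounded convergence, the estimator $H(\hat Y)$ shows that
$$f^\star\le f(S)\le s+o(1)+\eta k+\eta^2d,\tag{8}$$
where the $o(1)$ term does not depend on $\eta$. Letting $\eta\to0$, then $m\to\infty$, and then $s\downarrow1/I(p)$ proves $\rho\ge I(p)$. ∎

*Proof of Proposition 1.* Since $p$ is not Gaussian, we may take $s<1$. Fix $m$ so that the sum $s+o(1)$ in (8) is less than 1. We have $f(\emptyset)\ge1$, so $F(S)-F(\emptyset)$ stays bounded away from 0 as $\eta\to0$. For $i\in S$, we have $f(\{i\})\ge1$ and $f(\emptyset)-f(\{i\})\le2\eta^2$. The individual gains in $F$ therefore sum to at most $2k\eta^2$, which tends to 0. ∎

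### B.3 The Bound $\rho\ge1+hI(q)$

By Appendix B.2 we may assume $I(p)<\infty$. Fix $N$, a number $s>1/I(q)$, and $\alpha,\beta>0$ with $\alpha^2+\beta^2=h$. Let $k=2m$, with $m$ large enough for Lemma 3.

The coordinates of $\theta$ are a target $\tau$ and $2k+1$ blocks of size $N$, numbered $0,\dots,2k$. Let $X_j$ be the sum of block $j$ divided by $\sqrt N$. The pool consists of:

- a set $S$ containing $m$ copies of $\alpha\tau+\beta X_0$ and $m$ copies of $-\alpha\tau+\beta X_0$;
- the decoys $(-1)^j\alpha\tau+\beta X_j$ for $1\le j\le2k$.

Every point has leverage $h$. Let $W$ be diagonal, with weight 1 on $\tau$, weight $\eta$ on block 0, and weight $2\eta$ on the other blocks.

*The myopic policy.* Suppose only decoys have been labeled, and fewer than $k$ of them. For any point of $S$ there is an unused decoy $j$ with the same sign. Blocks 0 and $j$ are i.i.d., and they are jointly independent of the history and the remaining coordinates.

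The two points therefore reduce the expected posterior variance of each remaining coordinate by the same amount. Each also reduces the total variance of its own block by the same amount $D$, and leaves the other block unchanged. We have $D>0$, since the label has conditional covariance $\beta$ with the normalized block sum. The decoy's gain is thus larger by $\eta D$. By induction the policy labels only decoys.

The decoy labels have the form $\pm\alpha\tau+\tilde\epsilon$, where the $\tilde\epsilon$ are i.i.d. and independent of $\tau$. Their law $\tilde q$ is that of $\beta X_0+\epsilon$. By (F2),
$$1/I(\tilde q)\ge1/I(q)+\beta^2/I(X_0)>0.$$
Lemma 2, applied to this one-dimensional problem, gives
$$f(\pi_{\rm myopic})\ge\frac1{I(p)+k\alpha^2I(\tilde q)}.$$

*The set $S$.* Let $y^+,y^-\in\mathbb R^m$ be its two groups of labels, with noise vectors $\epsilon^+,\epsilon^-$. Since $T_m(z+c\mathbf 1)=T_m(z)+c$,
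$$\frac{T_m(y^+)-T_m(y^-)}{2\alpha}=\tau+\frac{T_m(\epsilon^+)-T_m(\epsilon^-)}{2\alpha}.$$
The last term has second moment $\operatorname{Var}(T_m)/(2\alpha^2)\le s/(k\alpha^2)$. Hence $f^\star\le s/(k\alpha^2)+2\eta d$.

Letting $\eta\to0$ and then $k\to\infty$ gives
$$\rho(p,q,h)\ge\frac1{s\,I(\tilde q)}\ge\frac1s\Big(\frac1{I(q)}+\frac{\beta^2}{I(X_0)}\Big).$$
By (F3), $I(X_0)\to1$ as $N\to\infty$. Finally, let $\beta^2\uparrow h$ and $s\downarrow1/I(q)$. This completes the proof of Theorem 2. ∎

## C Illustrative Example Details

We prove Proposition 3.

*Upper bound.* We smooth the prior near its boundary. On $[-\sqrt3,\sqrt3]$, let
$$\phi(u)=\min\big\{1,\ (d+1)(1-|u|/\sqrt3)\big\},\qquad\tilde p=\frac{\phi^2p}{\mathbb E_p\phi^2}.$$
Since $\phi<1$ with probability $1/(d+1)$, we have $\mathbb E_p\phi^2\ge d/(d+1)$. Consequently $\tilde p^{\otimes d}\le(1+1/d)^dp^{\otimes d}\le3p^{\otimes d}$, and
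$$I(\tilde p)=\frac{4\,\mathbb E_p\phi'^2}{\mathbb E_p\phi^2}\le\frac{4(d+1)^2}{3d}\le6d.$$

The risk of any policy and estimator under $p^{\otimes d}$ is at least a third of their risk under $\tilde p^{\otimes d}$. Let $x$ be the inclusion probabilities of a policy $\pi$ under $\tilde p^{\otimes d}$. Lemma 2 gives
$$f(\pi)\ge\tfrac13\operatorname{tr}\Big(W\big(6d\,I_d+I(q)M(x)\big)^{-1}\Big).$$
Corollary 1, applied to the original prior with $\kappa=6d$ and $\iota=I(q)$, proves the bound.

*Lower bound.* Use the construction of Appendix B.2 with $N=\lfloor(d-1)/2\rfloor$ and two changes.

First, let $T_N$ be the midrange $(\max_i\xi_i+\min_i\xi_i)/2$, whose variance is $6/((N+1)(N+2))$. On the support of the prior it has the required form, with $g_N$ equal to the midrange clipped to $[-2\sqrt3,2\sqrt3]$. So (8) holds with $s=6N/((N+1)(N+2))$.

Second, let all $k$ decoys be copies of $\sqrt h\,\chi$ for a single coordinate $\chi$. Add one unused coordinate if needed to reach dimension $d$.

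Let $\sigma_t^2$ be the posterior variance of $\chi$ after $t$ decoy labels. It is almost surely positive because $p$ and $q$ have densities, and its law does not depend on $\eta$. By (1), the myopic policy labels only decoys provided that
$$\frac{h\sigma_t^4}{1+h\sigma_t^2}>2\eta\qquad\text{for all }t<k.$$
For fixed $k$, this event has probability tending to 1 as $\eta\to0$. On this event the final posterior variance of $\tau$ is 1. Letting $\eta\to0$ and then $m\to\infty$ gives
$$\rho_d(p,q,h)\ge\frac{(N+1)(N+2)}{6N}\ge\frac{N+3}6\ge\frac d{12}.\qquad∎$$
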